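\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Main Theorem}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\unif}{\mathsf u}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PGM}{P_{\mathrm{PGM}}}
\DeclareMathOperator{\tr}{tr}

\title{Short Proofs of the Decoding Thresholds for Decoded Quantum Interferometry on Random Regular Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
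\maketitle

\begin{abstract}
Decoded quantum interferometry (DQI) samples from the Gibbs measure of a sparse linear constraint problem by decoding a linear code from a quantum state. Augustino et al.\ located two thresholds of this decoding problem on random $(k,D)$-regular instances with $2\le k<D$. Over any $\Z_q$ and for any cost, local decoders fail when the Gibbs measure has tree reconstruction, and for $k\ge3$ a decoder based on belief propagation with quantum messages succeeds when it has none. For Max-XORSAT on the configuration model with $k\ge3$, the optimal decoder succeeds below the condensation threshold and fails above it. We give shorter proofs of both theorems under the same hypotheses. One inner product replaces the comparison of two distributional recursions. One count transfers the result from trees to random instances, for all support sizes and for both the configuration model and Gallager's ensemble. One differential inequality replaces the truncation and smoothing argument below condensation.
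\end{abstract}

\section{Introduction}

Decoded quantum interferometry (DQI)~\cite{dqi} addresses problems of the form
\[
  \min_{z\in\Z_q^n}H(z),\qquad H(z)=\sum_{j=1}^m f\big((Bz)_j+x_{0,j}\big),
\]
with a cost $f:\Z_q\to\mathbb R$, an offset $x_0\in\Z_q^m$, and a zero-one matrix $B$. We take $B$ to be a random $(k,D)$-regular matrix: its rows have weight $k$ and its columns have weight $D$, where $2\le k<D$ are fixed and $m\to\infty$.

To sample from the Gibbs measure $\mu_\beta(z)\propto e^{-\beta H(z)}$, DQI must solve a decoding problem. Put $\omega=e^{2\pi i/q}$, and let $p(z)\propto e^{-\beta f(z)}$ be the Gibbs law of one constraint. A word $c$ is drawn uniformly from the code $C=\{c\in\Z_q^m:B^\top c=0\}$, and the decoder receives
\begin{equation}\label{eq:states}
  \ket{\psi_c}=\bigotimes_j\ket{\psi^p_{c_j}},\qquad\text{where}\quad
  \ket{\psi^\nu_y}=\sum_{z\in\Z_q}\sqrt{\nu(z)}\,\omega^{yz}\ket z .
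\end{equation}
Its \emph{block success} is the probability that it outputs $c$.

Augustino et al.~\cite{source} proved that two phase transitions of $\mu_\beta$ govern this problem. Local decoders, such as belief propagation with quantum messages (BPQM), are limited by tree reconstruction. For Max-XORSAT, unrestricted decoders are limited by condensation. Their proof of the first result matches the density evolution of BPQM with a recursion for posterior laws, using the Nishimori property. It then shows that a random code projects onto the tree code around a typical symbol. That step is the longest, with separate estimates for small and large supports in each of two ensembles.

\begin{question}
Can both thresholds be obtained, in the same generality, without density evolution and without a case analysis by support size and ensemble?
\end{question}

\paragraph{Our results.} We give such proofs of both main theorems of~\cite{source}. One classical random vector carries the argument: the planted right-hand side $W=X-BZ$, where $Z$ is uniform and $X$ has independent entries with law $p$. On a tree, the best estimate of the root symbol $i$ is reliable exactly when $W_i$ is nearly uniform given the other entries of $W$. For Max-XORSAT, the best estimate of the whole codeword is reliable exactly when $W$ is nearly uniform.

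\paragraph{Limitations.} The theorems are due to Augustino et al.; our contribution is to their proofs. We do not revisit their further results on the output of DQI and on optimization, or their conjecture on classical sampling. Like them, we quote the existence of the limiting mutual information that defines the condensation threshold. Otherwise we assume only textbook facts.

\paragraph{Related work.} Jordan, Nguyen, and Zhou~\cite{jnz} independently identified the BPQM threshold with the reconstruction threshold over prime fields. The correspondence is a form of Renes' duality of channels and codes~\cite{renes18}, and the two-stage decoder is that of Mandal et al.~\cite{mprp}. Section~\ref{sec:related} compares the proofs and credits their ingredients.

\section{Overview of results}

\subsection{Main results}

Write $P_t$ for the largest probability of recovering the root symbol of the depth-$t$ tree code. The conditions $\LT_t(i)$ and $\TP_t(i)$ say that the ball of radius $2t$ around symbol $i$ is a tree and that $C$ projects onto the code of this ball. Section~\ref{sec:prelim} gives the precise definitions. Logarithms are natural.

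\begin{maintheorem}[Augustino et al.~\cite{source}]\label{thm:local}
Fix $q\ge2$, a cost $f$, $\beta\ge0$, degrees $2\le k<D$, and a constant $0<c_0<1/(2\log((k-1)(D-1)))$. Draw $B$ from the configuration model or from Gallager's ensemble.
\begin{enumerate}[label=(\alph*),nosep]
\item The sequence $P_t$ is nondecreasing. Its limit $P_\infty$ equals one if and only if the Gibbs measure has no tree reconstruction.
\item Let $i$ be a fixed or uniformly random symbol and let $t\le c_0\log m$. With probability $1-o(1)$, $\LT_t(i)$ and $\TP_t(i)$ hold. When they hold, the best measurement on the qudits within distance $2t$ of $i$ recovers $c_i$ with probability $P_t$, and depth-$t$ BPQM is such a measurement.
\item Under reconstruction, every local decoder has block success at most $P_\infty+o(1)$, where $P_\infty<1$.
\item Let $k\ge3$ and suppose that there is no reconstruction. With probability $1-o(1)$ over $B$, the two-stage BPQM decoder has block success at least $1-2m^{-3}$ for every input-independent processing order. It is local if the order is uniformly random or starts with a maximal family of disjoint balls.
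\end{enumerate}
\end{maintheorem}

Let $\beta_d$ be the supremum of the inverse temperatures without reconstruction. The condensation threshold $\beta_c$ is defined in Section~\ref{sec:cond}.

\begin{maintheorem}[Augustino et al.~\cite{source}]\label{thm:pgm}
Let $q=2$, $f(z)=z$, and $3\le k<D$. Draw $B$ from the configuration model, with or without conditioning on the absence of multiple edges, and fix $\beta\ge0$. The pretty-good measurement (PGM) is an optimal decoder, and its block success $\PGM$ satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\beta<\beta_c$, then $\E_B[1-\PGM]\to0$.
\item If $\beta>\beta_c$, then $\PGM\le e^{-\Omega(m)}$ with probability $1-e^{-\Omega(m)}$ over $B$.
\end{enumerate}
Moreover, there is no reconstruction at any $\beta<\beta_d$, and $\beta_d\le\beta_c$.
\end{maintheorem}

\subsection{Outline of the proofs}

\paragraph{Trees (Section~\ref{sec:tree}).} The BPQM circuit is unitary, so it preserves $\langle\psi_0|\psi_c\rangle$. As a function of the codeword $c$, this overlap is the characteristic function of $W$. Fourier inversion therefore identifies the final BPQM message, and the laws of the intermediate messages are never needed. One scalar inequality then gives both the equivalence with non-reconstruction and the doubly exponential decay of the error.

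\paragraph{Random instances (Section~\ref{sec:random}).} Tree projection can fail only if the matrix outside the ball has an unexpected kernel vector. Consider a class $T$ of vectors with given value counts. Each of them lies in the kernel with probability at most roughly $|T|^{-D/k}$, because one of the $k$ values at every symbol is determined by the others. Since $D>k$, a union bound succeeds. We never approximate $|T|$ by an entropy, so the estimate remains useful down to supports of size one.

\paragraph{Condensation (Section~\ref{sec:cond}).} The failure probability of the PGM is the variance of the square root of the density of $W$. This square root has its Fourier support in $C$. A Poincar\'e inequality then bounds the variance by the derivative of a relative entropy, divided by the minimum distance of $C$.

\section{Preliminaries}\label{sec:prelim}

Implicit constants may depend on $q,k,D$, and $p$. Except in Remark~\ref{rem:time}, the proof of Main Theorem~\ref{thm:local} allows any probability vector $p$; outcomes of probability zero are ignored. Every subgroup $G\le\Z_q^N$ satisfies $G^{\perp\perp}=G$. In particular, $C^\perp=K$, where $K=\operatorname{im}B$.

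\subsection{The two ensembles}\label{sec:ensembles}

The rows of $B$ are \emph{symbols} and its columns are \emph{checks}. They are the vertices of the factor graph. Each symbol has $k$ half-edges, in \emph{positions} $1,\dots,k$, and the positions are grouped into \emph{layers}. A layer with $r$ positions owns $rm/D$ checks. Its $rm$ half-edges are dealt to these checks uniformly at random, $D$ to each, independently of the other layers. The entry $B_{ja}$ counts the half-edges of $j$ dealt to $a$.

With $k$ layers of one position each, this is Gallager's ensemble, up to a relabeling that fixes any one prescribed symbol. With a single layer, it is the configuration model. The latter is conditioned to have no multiple edges, an event of probability bounded away from zero~\cite{ru}. The conditioning multiplies failure probabilities by $O(1)$, so we omit it in the proofs.

\subsection{Local estimates and tree codes}

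Let $N_t(i)$ be the set of symbols within distance $2t$ of $i$. A \emph{$t$-local estimate at $i$} is a guess for $c_i$ whose law, for every $c$, is that of a measurement on the qudits of $N_t(i)$ in the state $\ket{\psi_c}$. The condition $\LT_t(i)$ says that the ball of radius $2t$ around $i$ is a tree. The condition $\TP_t(i)$ says that every word on $N_t(i)$ that satisfies the checks in this ball extends to a word of $C$.

Under $\LT_t(i)$, the ball is the tree $\mathcal T_t$ whose root symbol has $k$ child checks, whose checks have $D-1$ child symbols, and whose other symbols have $k-1$ child checks, except for the leaves at distance $2t$. It has $v_t=O(((k-1)(D-1))^t)$ symbols, so $v_t=o(\sqrt m)$ for $t\le c_0\log m$. The \emph{tree code} $\mathcal C_t$ consists of the words that satisfy its checks. By definition, $P_t$ is the largest probability of recovering the root symbol from $\ket{\psi_c}$ when $c$ is uniform on $\mathcal C_t$.

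Following~\cite{source}, a decoder is \emph{local} if the following holds for some $t\le c_0\log m$ and some $s_m$ with $s_m/\log m\to\infty$. The decoder draws a seed independently of its input. Except for seeds of total probability at most $2^{-s_m}$, there are $s_m$ symbols that satisfy $\LT_t$ and $\TP_t$, have disjoint balls, and at which the output has the joint law of separate measurements on these balls.

\subsection{The reconstruction problem}

Attach independent random variables to $\mathcal T_t$: a uniform $Z_a\in\Z_q$ to each check $a$, and an $X_j$ with law $p$ to each symbol $j$. Symbol $j$ carries the observation
\[
  W_j=X_j-\sum_{a\sim j}Z_a ,
\]
where the sum runs over its neighbors in $\mathcal T_t$. For $t\ge1$ and a child $a$ of the root, let $M_t$ be the law of $Z_a$ given the observations below $a$. There is \emph{no reconstruction} if $M_t$ tends in probability to the uniform law $\unif$.

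This is the definition in~\cite[Section~4.3]{source}, with checks read as variables and symbols as clauses. There, each leaf clause has $k-1$ further variables whose values are revealed. Adding these values to its observation gives our $W_j$.

\subsection{Distances from the uniform law}

For a law $\nu$ on a finite abelian group $G$, put $S(\nu)=|G|^{-1}\big(\sum_x\sqrt{\nu(x)}\big)^2$. The next lemma is standard~\cite{ef}.

\begin{lemma}[Fourier measurement]\label{lem:fourier}
Let $\varphi$ be a uniformly random character of $G$. The largest probability of identifying $\varphi$ from $\ket{\psi_\varphi}=\sum_x\sqrt{\nu(x)}\,\varphi(x)\ket x$ is $S(\nu)$. Measurement in the Fourier basis succeeds with this probability for every $\varphi$.
\end{lemma}

\begin{proof}
The squared overlap of $\ket{\psi_\varphi}$ with $|G|^{-1/2}\sum_x\varphi(x)\ket x$ is $S(\nu)$. Let $\rho=\operatorname{diag}(\sqrt\nu)$. The Cauchy--Schwarz inequality gives $\ket{\psi_\varphi}\bra{\psi_\varphi}\le(\tr\rho)\rho$. Hence $\sum_\varphi\bra{\psi_\varphi}E_\varphi\ket{\psi_\varphi}\le(\tr\rho)^2$ for every POVM $\{E_\varphi\}$.
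\end{proof}

For a law $\nu$ on $\Z_q$, write $\hat\nu(s)=\sum_z\nu(z)\omega^{sz}$ and
\[
  \KL(\nu)=\E_\nu\log(q\nu),\qquad
  \chi^2(\nu)=\E_\nu[q\nu-1]=q\|\nu-\unif\|_2^2=\sum_{s\ne0}|\hat\nu(s)|^2 .
\]
These quantities are comparable with $1-S(\nu)$:
\begin{equation}\label{eq:chain}
  1-S(\nu)\le\KL(\nu)\le\chi^2(\nu)\le4q\,(1-S(\nu)).
\end{equation}
Indeed, $1-S\le-\log S=-2\log\E_\nu(q\nu)^{-1/2}\le\KL$ by Jensen's inequality. The middle bound follows from $\log x\le x-1$. For the last, $\|\nu-\unif\|_2^2\le\|\sqrt\nu-\sqrt\unif\|_2^2\,\|\sqrt\nu+\sqrt\unif\|_2^2=4(1-S)$.

\subsection{Belief propagation with quantum messages}\label{sec:bpqm}

A \emph{message about $y$} is a qudit in a state $\ket{\psi^\nu_y}$, and $\nu$ is its \emph{spectrum}. BPQM~\cite{renes17,pr,mp} is built from three unitaries.
\begin{itemize}[nosep]
\item \emph{Negation.} The map $\ket z\mapsto\ket{-z}$ turns a message about $y$ into a message about $-y$.
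\item \emph{Merging.} Apply $\ket{s,l}\mapsto\ket{s+l,l}$ to $\ket{\psi^\lambda_y}\ket{\psi^\mu_y}$. When the first qudit holds $z$, the second is proportional to $\sum_l\sqrt{\lambda(z-l)\mu(l)}\ket l$. Rotating this vector to $\ket0$, controlled on $z$, leaves $\ket{\psi_y^{\lambda*\mu}}\ket0$.
\item \emph{Addition.} The map $\ket{s,l}\mapsto\ket{s-l,l}$ acts as
\[
  \ket{\psi^\lambda_b}\ket{\psi^\mu_y}\longmapsto\sum_{\delta\in\Z_q}\sqrt{Q(\delta)}\,\omega^{b\delta}\ket\delta\ket{\psi^{\nu_\delta}_{b+y}},
\]
where the laws $Q$ and $\nu_\delta$ are defined by $Q(\delta)\nu_\delta(l)=\lambda(l+\delta)\mu(l)$. The value $\delta$ is the \emph{herald}.
\end{itemize}
Depth-$t$ BPQM works from the leaves of $\mathcal T_t$ to the root. A check starts with the message of its first child, adds the messages of the other children one at a time, and negates. The result is a message about its parent. A symbol merges its own qudit with the messages of its child checks, controlled on the heralds, which determine the spectra. Call the resulting unitary $U$. The estimate is the outcome of a Fourier measurement of the root message.

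\section{Optimal tree decoding and reconstruction}\label{sec:tree}

This section proves Main Theorem~\ref{thm:local}(a) and the optimality of BPQM. Let $i$ be the root of $\mathcal T_t$, and let $V_t$ be the law of $W_i$ given all the other observations $W_{-i}$.

\subsection{The optimal success probability}

\begin{proposition}[Optimal tree decoding]\label{prop:tree}
We have $P_t=\E\,S(V_t)$. Depth-$t$ BPQM recovers $c_i$ with probability $P_t$ for every $c\in\mathcal C_t$.
\end{proposition}

\begin{proof}
Let $J$ be the set of non-root symbols that are not first children. The map $c\mapsto(c_J,c_i)$ is a linear bijection from $\mathcal C_t$ to $\Z_q^J\times\Z_q$, because each check determines its first child, from the root downwards.

\emph{Optimality.} BPQM performs one addition for each $j\in J$, which creates a herald $\delta_j$ and a phase $\omega^{c_j\delta_j}$. No other phases arise, and neither the herald probabilities nor the spectra depend on $c$. Omitting the qudits left in $\ket0$, we obtain
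\begin{equation}\label{eq:normal}
  U\ket{\psi_c}=\sum_{\delta\in\Z_q^J}\sqrt{Q(\delta)}\,\omega^{c_J\cdot\delta}\ket\delta\ket{\psi^{\nu_\delta}_{c_i}}
\end{equation}
for some laws $Q$ and $\nu_\delta$ that do not depend on $c$. By Lemma~\ref{lem:fourier}, BPQM succeeds with probability $\sum_\delta Q(\delta)S(\nu_\delta)$ for every $c$. Given $c_i$, averaging over the uniform vector $c_J$ makes the state block diagonal in $\delta$. Applying Lemma~\ref{lem:fourier} in each block shows that no measurement does better. So $P_t=\sum_\delta Q(\delta)S(\nu_\delta)$.

\emph{The final spectrum.} Since $c$ is linear in $(c_J,c_i)$, there are linear maps $w\mapsto\delta(w)$ and $w\mapsto\xi(w)$ with
\[
  c\cdot w=c_J\cdot\delta(w)+c_i\,\xi(w)\qquad\text{for all }c\in\mathcal C_t\text{ and all words }w .
\]
The entry $w_i$ occurs on the left only in the term $c_iw_i$, so $\delta(w)$ and $\xi(w)-w_i$ depend only on $w_{-i}$. For $c\in\mathcal C_t$ we have $c\cdot W=c\cdot X$. Hence~\eqref{eq:states}, \eqref{eq:normal}, and the unitarity of $U$ give
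\[
  \E\,\omega^{c\cdot W}=\langle\psi_0|\psi_c\rangle=\sum_{\delta,\xi}Q(\delta)\nu_\delta(\xi)\,\omega^{c_J\cdot\delta+c_i\xi}.
\]
Thus $(\delta(W),\xi(W))$ has law $Q(\delta)\nu_\delta(\xi)$. For $c\notin\mathcal C_t$, averaging over $Z_a$ at a violated check $a$ gives $\E\,\omega^{c\cdot W}=0$. By Fourier inversion,
\[
  \Pr[W=w]=q^{-v_t}\sum_{c\in\mathcal C_t}\E\,\omega^{c\cdot(W-w)}=q^{-v_t}|\mathcal C_t|\;Q(\delta(w))\,\nu_{\delta(w)}(\xi(w)).
\]
Therefore $V_t$ is a translate of $\nu_{\delta(W)}$, and $\E\,S(V_t)=\sum_\delta Q(\delta)S(\nu_\delta)$.
\end{proof}

\subsection{The threshold and the rate of convergence}

\begin{theorem}[Decoding and reconstruction]\label{thm:duality}
The sequence $P_t$ is nondecreasing, and $P_t\to1$ if and only if there is no reconstruction. In that case, if $k\ge3$, there is $\eta>0$ such that $1-P_t\le\exp(-\eta(k-1)^t)$ for all large $t$.
\end{theorem}

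\begin{proof}
A uniform word of $\mathcal C_{t+1}$ restricts to a uniform word of $\mathcal C_t$, and a decoder may discard qudits. So $P_t\le P_{t+1}$. For $t\ge1$, put
\[
  a_t(s)=\E|\hat M_t(s)|^2\in[0,1],\qquad A_t=\sum_{s\ne0}a_t(s),\qquad e_t(r)=\sum_{s\ne0}|\hat p(s)|^2a_t(s)^r\le A_t^r .
\]
Since $A_t=\E\chi^2(M_t)$, there is no reconstruction exactly when $A_t\to0$.

Given $W_{-i}$, the $k+1$ terms of $W_i=X_i-\sum_{a\sim i}Z_a$ are independent, and the laws of the $Z_a$ are independent copies of $M_t$. Fourier coefficients multiply, so $\E\chi^2(V_t)=e_t(k)$. Proposition~\ref{prop:tree} and~\eqref{eq:chain} give
\begin{equation}\label{eq:root}
  1-P_t\le e_t(k)\le4q\,(1-P_t).
\end{equation}

Now let $a$ be a child of the root of $\mathcal T_{t+1}$. For each child $j$ of $a$, let $Y_j$ consist of $W_j$ and the observations below $j$. We have $Z_a=X_j-\sum_bZ_b-W_j$, where $b$ runs over the $k-1$ children of $j$. Because $Z_a$ is uniform, $W_j$ is independent of $X_j$ and all the variables below $j$, taken jointly. The same computation therefore shows that the law of $Z_a$ given $Y_j$ has expected $\chi^2$ equal to $e_t(k-1)$. By~\eqref{eq:chain}, $I(Z_a;Y_j)\le e_t(k-1)$. The $Y_j$ are independent given $Z_a$, so mutual information is subadditive over them. Using~\eqref{eq:chain} once more, we get
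\begin{equation}\label{eq:step}
  A_{t+1}\le4q\,I\big(Z_a;(Y_j)_j\big)\le4q\sum_jI(Z_a;Y_j)\le4qD\,e_t(k-1)\le4qD\,A_t^{k-1}.
\end{equation}

If $A_t\to0$, then $P_t\to1$ by~\eqref{eq:root}. Conversely, if $P_t\to1$, then~\eqref{eq:root} gives $a_t(s)\to0$ for every $s\ne0$ with $\hat p(s)\ne0$. Hence $e_t(k-1)\to0$, and $A_t\to0$ by~\eqref{eq:step}.

Finally, let $k\ge3$ and $A_t\to0$. By~\eqref{eq:step}, $y_t=4qDA_t$ satisfies $y_{t+1}\le y_t^{k-1}$. Choose $t_0$ with $y_{t_0}\le1/e$. Then $1-P_t\le y_t\le\exp(-(k-1)^{t-t_0})$ for $t\ge t_0$.
\end{proof}

\section{From trees to random instances}\label{sec:random}

Checks outside a ball might constrain the symbols inside it. The next theorem shows that they typically do not.

\begin{theorem}[Tree projection]\label{thm:tp}
Let $q\ge2$ and $2\le k<D$, and suppose that $v=v_t=o(\sqrt m)$. In either ensemble and for every fixed symbol $i$,
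\[
  \Pr\big[\LT_t(i)\text{ and }\TP_t(i)\big]=1-O\big(v^2/m+(v/m)^{1/k}\big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: exposing the ball.} Explore the ball breadth first, revealing all $D$ half-edges of each check that is met, and stop if a symbol repeats. Fewer than $v$ half-edges are drawn. Each is uniform among at least $m-kv$ candidates, of which at most $kv$ belong to symbols already seen. So $\LT_t(i)$ fails with probability $O(v^2/m)$.

Condition on a ball that is a tree, and call the symbols and checks outside it \emph{outer}. The remaining half-edges are those of the outer symbols and $\Delta\le kv$ half-edges of the leaves. They are dealt uniformly to the outer checks of their layers. Let $\mathcal E$ be the event that no outer check receives two leaf half-edges. It fails with probability $O(\Delta^2/m)=O(v^2/m)$.

\emph{Step 2: reduction to a kernel.} Call an assignment of values in $\Z_q$ to the outer checks \emph{balanced} if the $k$ values around each outer symbol sum to zero. We claim that $\TP_t(i)$ holds if every balanced vector is constant on each layer.

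The annihilator of $C|_{N_t(i)}$ consists of the vectors $Bz$ supported in $N_t(i)$. For such a $z$, the restriction to the outer checks is balanced. So $z$ agrees there with a vector $\bar z\in\Z_q^n$ that is constant on each layer. Then $B\bar z$ is a constant vector that vanishes on the outer symbols, so $B\bar z=0$. Hence $Bz=B(z-\bar z)$ is a combination of checks in the ball, and it annihilates $\mathcal C_t$. Taking annihilators again gives $\mathcal C_t\subseteq C|_{N_t(i)}$, as claimed.

\emph{Step 3: one type class.} A \emph{type class} $T$ is the set of all vectors on the outer checks with prescribed value counts in each layer. In each layer, choose a most frequent value as the \emph{default}. Let $h$ be the total number of non-default entries. The classes to be excluded are those with $h\ge1$.

Fix $z\in T$ and label each remaining half-edge by the value of $z$ at its check. This labeling is uniform on the set $\Omega$ of labelings in which every value occurs in every layer $D$ times as often as in $z$. Concatenating $D$ members of $T$, layer by layer, shows that
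\[
  |\Omega|\ge|T|^D .
\]
On $\mathcal E$, at most $h$ leaf half-edges have non-default labels. Divide the labelings in $\Omega$ with this property into \emph{cells}. A cell specifies all the leaf labels and, for each position, the value counts over the outer symbols. There are at most $\sum_{j\le h}\binom{q\Delta}j\le\binom{q\Delta+h}h$ choices of leaf labels, and each non-default count is at most $Dh$. So the number of cells is at most
\[
  R=\binom{q\Delta+h}h(Dh+1)^{qk}.
\]
Each cell is a product $O=O_1\times\dots\times O_k$, where $O_\ell$ is the set of arrangements of the labels in position $\ell$. If $z$ is balanced, the labels in any $k-1$ positions determine those in the remaining one. Thus at most $|O|/\max_\ell|O_\ell|\le|O|^{1-1/k}$ labelings in the cell make $z$ balanced. By H\"older's inequality, the total over all cells is at most $R^{1/k}|\Omega|^{1-1/k}$. Since $D\ge k+1$,
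\begin{equation}\label{eq:class}
  \Pr[\mathcal E\text{ holds and some }z\in T\text{ is balanced}]\le|T|\Big(\frac R{|T|^D}\Big)^{1/k}\le\Big(\frac R{|T|}\Big)^{1/k}.
\end{equation}

\emph{Step 4: summing over classes.} In each layer, the default occurs at least $u=\lfloor(m-v)/(qD)\rfloor$ times. A layer with $h'$ non-default entries therefore has at least $\binom{u+h'}{h'}=\prod_{j\le h'}(1+u/j)$ arrangements. The factors decrease with $j$, so multiplying over the layers gives $|T|\ge\binom{u+h}h$. Since $h\le m$ and $\Delta=o(m)$, there is a constant $\theta<1$ such that, for large $m$,
\[
  \frac R{|T|}\le(Dh+1)^{qk}\prod_{j=1}^h\frac{q\Delta+j}{u+j}\le(Dh+1)^{qk}\,\frac{q\Delta+1}{u+1}\,\theta^{h-1}.
\]
At most $q^k(h+1)^{qk}$ classes have a given value of $h$. The sum of~\eqref{eq:class} over the classes with $h\ge1$ is thus at most
\[
  \Big(\frac{q\Delta+1}{u+1}\Big)^{1/k}\sum_{h\ge1}q^k(h+1)^{qk}(Dh+1)^q\,\theta^{(h-1)/k}=O\big((v/m)^{1/k}\big).\qedhere
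\]
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:local}(b)]
Theorem~\ref{thm:tp} applies because $v_t=o(\sqrt m)$. Under $\LT_t(i)$ and $\TP_t(i)$, restriction is a surjective homomorphism from $C$ to $\mathcal C_t$, so it preserves uniformity. The qudits of $N_t(i)$ then hold exactly the input of the tree problem, and Proposition~\ref{prop:tree} applies.
\end{proof}

\section{Consequences for local decoders}\label{sec:consequences}

We now pass from one symbol to the whole codeword. The decoding arguments of this section follow~\cite{mprp,source}, and we include them to keep the proof complete.

\subsection{Reconstruction obstructs local decoders}

\begin{proof}[Proof of Main Theorem~\ref{thm:local}(c)]
Suppose that, with probability $g$ over an input-independent seed, a decoder forms a $t$-local estimate at a symbol satisfying $\LT_t$ and $\TP_t$. The symbol and the depth may depend on the seed. As in the proof of part~(b), for each such seed the estimate is correct with probability at most $P_t\le P_\infty$. Let $a$ be the probability that the estimate is formed and wrong but the final output is correct. Then the block success is at most
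\[
  1-g+gP_\infty+a .
\]
For a local decoder, take one of its local output symbols as the estimate, so that $g\ge1-2^{-s_m}$ and $a=0$. Under reconstruction, $P_\infty<1$ by Theorem~\ref{thm:duality}.
\end{proof}

The displayed bound also covers decoders that make only an initial local estimate, as in~\cite[Corollary~6.3]{source}.

\subsection{Two-stage BPQM reaches the threshold}

\begin{lemma}[Linear distance]\label{lem:distance}
Let $q\ge2$ and $3\le k<D$. There is $\gamma>0$ such that, in either ensemble, with probability $1-o(1)$ every nonzero word of $C$ has weight greater than $\gamma m$.
\end{lemma}

\begin{proof}
No check receives exactly one half-edge from the support of a codeword. So the $kw$ half-edges of a support of size $w$ go to at most $kw/2$ checks. They all go to a given set of $s$ checks with probability at most $(Ds/m)^{kw}$. For $1\le w\le2m/D$, a codeword of weight $w$ therefore exists with probability at most
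\[
  \binom mw\binom n{\lfloor kw/2\rfloor}\Big(\frac{Dkw}{2m}\Big)^{kw}\le\big[\Gamma(w/m)^{k/2-1}\big]^w\le\big[\Gamma\sqrt{w/m}\big]^w ,
\]
where $\Gamma=e(2e/D)^{k/2}(Dk/2)^k$. Choose $\gamma\le2/D$ with $\Gamma\sqrt\gamma\le\frac12$. The sum over $w\le\gamma m$ is at most $\sum_w\Gamma\sqrt{w/m}\,2^{1-w}=O(m^{-1/2})$.
\end{proof}

Let $t=2\lceil\log_{k-1}(1+\log m)\rceil$, and let $\mathcal G$ be the set of symbols that satisfy $\LT_t$ and $\TP_t$. The \emph{two-stage decoder} visits the symbols of $\mathcal G$ in some order. At each one it applies $U$ to the ball, records the Fourier measurement of the root message, and applies $U^\dagger$. It outputs the records on $\mathcal G$ and fills in the other symbols by solving $B^\top\hat c=0$, or with zeros if there is no solution.

\begin{proof}[Proof of Main Theorem~\ref{thm:local}(d)]
By Theorem~\ref{thm:tp}, Markov's inequality, and Lemma~\ref{lem:distance}, with probability $1-o(1)$ only $o(m)$ symbols lie outside $\mathcal G$ and no nonzero codeword is supported on them. Correct records on $\mathcal G$ then determine $c$.

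\emph{Success.} Fix $c$. The visit to $i$ is a projective measurement, and we write $\Pi_i$ for its projector onto the outcome $c_i$. Since $(k-1)^t\ge\log^2m$, Proposition~\ref{prop:tree} and Theorem~\ref{thm:duality} give $\|(I-\Pi_i)\psi_c\|^2=1-P_t\le m^{-8}$ for large $m$. For the product in any order, telescoping gives
\[
  \Big\|\psi_c-\prod_{i\in\mathcal G}\Pi_i\,\psi_c\Big\|\le\sum_{i\in\mathcal G}\|(I-\Pi_i)\psi_c\|\le m^{-3}.
\]
So all records are correct with probability at least $(1-m^{-3})^2\ge1-2m^{-3}$.

\emph{Locality.} Call a visit \emph{fresh} if its ball is disjoint from all earlier balls. A fresh measurement commutes with all earlier ones, so the fresh records have the joint law of separate measurements on $\ket{\psi_c}$. Each ball meets at most $v_{2t}=(\log m)^{O(1)}$ balls. An order that starts with a maximal disjoint family thus has $m^{1-o(1)}$ fresh visits. For a uniformly random order, put $s_m=\lceil\log^2m\rceil$. Given the past, each of the first $2s_m$ visits fails to be fresh with probability $O(s_mv_{2t}/m)\le1/16$. Hence there are fewer than $s_m$ fresh visits with probability at most $\binom{2s_m}{s_m}16^{-s_m}\le4^{-s_m}$.
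\end{proof}

\begin{remark}[Running time]\label{rem:time}
As in~\cite{source}, the decoder runs in polynomial time, with block success $1-o(1)$, if $\beta$ is finite and $p$ can be computed to $b$ bits in time polynomial in $b$. A spectrum sent by a symbol has $p$ as a convolution factor, and a spectrum formed at a check is, up to reflection, a normalized product of fewer than $D$ translates of such spectra. So all entries of all spectra are at least $(\min p)^D>0$. Each of the $O(mv_t)$ gates is therefore computed from $p$ and the heralds by $O(t)$ rounds of operations with bounded Lipschitz constants, and $\log^2m$ bits of precision give total error $o(1)$. Finding $\mathcal G$ and completing the codeword require only graph search and linear algebra over $\Z_q$.
\end{remark}

\section{Optimal decoding and the condensation threshold}\label{sec:cond}

In this section $q=2$ and $f(z)=z$, and $\sigma_\beta=p(0)-p(1)=\tanh(\beta/2)$. We write $\langle\cdot\rangle$ for the uniform average over $\Z_2^m$. For a fixed $B$, the planted right-hand side $W=X-BZ$ has density
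\begin{equation}\label{eq:density}
  L_\beta(w)=2^{m-n}\sum_{z\in\Z_2^n}\prod_jp\big(w_j+(Bz)_j\big)=\sum_{c\in C}\sigma_\beta^{|c|}(-1)^{c\cdot w}
\end{equation}
with respect to the uniform law. This density is positive and constant on the cosets of $K$. Its relative entropy is
\[
  F_B(\beta)=\langle L_\beta\log L_\beta\rangle=m\,\KL(p)-I(Z;W).
\]
For random $(k,D)$-regular $B$ and each fixed $\beta$, the normalized mutual information $n^{-1}\E_BI(Z;W)$ converges~\cite{vdbj}, \cite[Theorem~1.1 of the full version]{coja}. Hence $\bar F(\beta)=\lim n^{-1}\E_BF_B(\beta)$ exists. By Lemma~\ref{lem:concentration} below, excluding multiple edges does not affect this limit. As in~\cite{source}, the \emph{condensation threshold} is
\[
  \beta_c=\inf\{\beta\ge0:\bar F(\beta)>0\}.
\]
We use only the existence of the limit, and not its variational formula.

\subsection{The pretty-good measurement}

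For a coset $\bar x$ of $K$, let $\nu(\bar x)=\Pr[X\in\bar x]$, and let $\ket{\bar x}$ be the normalized restriction of $\ket{\psi_0}$ to $\bar x$. These vectors are orthonormal, and $\ket{\psi_c}=\sum_{\bar x}\sqrt{\nu(\bar x)}(-1)^{c\cdot\bar x}\ket{\bar x}$. The code $C$ is the character group of $\Z_2^m/K$, so Lemma~\ref{lem:fourier} applies. Its optimal measurement is the PGM, because the average received state is $\operatorname{diag}(\nu)$. Since $L_\beta=|C|\,\nu(\bar x)$ on $\bar x$, we recover the known formula~\cite{rp,ct}
\begin{equation}\label{eq:pgm}
  \PGM(\beta)=\big\langle\sqrt{L_\beta}\big\rangle^2=1-\operatorname{Var}\sqrt{L_\beta}.
\end{equation}

\subsection{Two estimates}

\begin{lemma}[Entropy growth bounds the decoding error]\label{lem:growth}
Let $B$ be any binary matrix for which all nonzero words of $C$ have weight at least $d$. For $0<\beta<\beta'$,
\[
  F_B(\beta')-F_B(\beta)\ge4d\,\log(\sigma_{\beta'}/\sigma_\beta)\,\big(1-\PGM(\beta)\big).
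\]
In particular, $F_B$ is nondecreasing.
\end{lemma}

\begin{proof}
Regard $L$ and $F_B$ as functions of $\sigma$. Let $\nabla_jg(w)=\frac12(g(w)-g(w+e_j))$, where $e_j$ is the $j$-th unit vector. This operator projects orthogonally onto the characters with $c_j=1$, so~\eqref{eq:density} gives $\sigma\partial_\sigma L=\sum_j\nabla_jL$. The Cauchy--Schwarz inequality, applied to $\int_b^ax^{-1/2}dx$, gives $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. With $g=\sqrt L$, therefore,
\[
  \sigma\partial_\sigma F_B=\sum_j\langle\nabla_jL\cdot\nabla_j\log L\rangle\ge4\sum_j\langle(\nabla_jg)^2\rangle=4\sum_c|c|\,\hat g(c)^2\ge4d\operatorname{Var}g=4d\,(1-\PGM).
\]
The last inequality holds because $g$ is constant on the cosets of $K$, so its Fourier coefficients $\hat g(c)=\langle g(w)(-1)^{c\cdot w}\rangle$ vanish outside $C$.

By~\eqref{eq:density}, lowering $\sigma$ convolves $L$ with independent bit flips. The square root is concave, so $1-\PGM$ is nondecreasing in $\sigma$. Integrating over $\log\sigma$ proves the lemma.
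\end{proof}

\begin{lemma}[Concentration]\label{lem:concentration}
Let $\beta>0$, draw $B$ from the unconditioned model, and put $\Lambda=\log L_\beta(W)$. Over the joint randomness of $B$ and $W$, for every $x>0$,
\[
  \Pr\big[|\Lambda-\E_BF_B(\beta)|\ge x\big]\le2\exp\Big(-\frac{x^2}{8(k+1)\beta^2m}\Big).
\]
Excluding multiple edges multiplies this bound by $O(1)$, and so changes $\E_BF_B(\beta)$ by $O(\sqrt m)$.
\end{lemma}

\begin{proof}
We have $\E[\Lambda\mid B]=F_B(\beta)$ and $\Lambda=\log L_\beta(X)$. Changing one bit of $X$ or one row of $B$ changes each product in~\eqref{eq:density} by a factor between $e^{-\beta}$ and $e^\beta$. Reveal the checks of the $km$ half-edges one at a time, and then the $m$ bits of $X$. Any two outcomes for one half-edge can be coupled by exchanging the checks of two half-edges, which affects at most two rows. So the Doob martingale of $\Lambda$ has increments at most $2\beta$, and the Azuma--Hoeffding inequality applies.
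\end{proof}

\subsection{Locating the threshold}

\begin{proof}[Proof of Main Theorem~\ref{thm:pgm}]
\emph{Below $\beta_c$.} At $\beta=0$ we have $L_\beta=1$ and $\PGM=1$. Otherwise choose $\beta'\in(\beta,\beta_c)$, so that $\E_BF_B(\beta')=o(m)$. Since $F_B\ge0$, Lemmas~\ref{lem:distance} and~\ref{lem:growth} give
\[
  \E_B[1-\PGM(\beta)]\le o(1)+\frac{\E_BF_B(\beta')}{4\gamma m\log(\sigma_{\beta'}/\sigma_\beta)}=o(1).
\]

\emph{Above $\beta_c$.} By monotonicity, $\bar F(\beta)>0$, so $x=\frac12\E_BF_B(\beta)=\Omega(m)$. Split the average in~\eqref{eq:pgm} at $L_\beta=e^x$. Above this value $\sqrt{L_\beta}\le e^{-x/2}L_\beta$, and below it we use the Cauchy--Schwarz inequality:
\[
  \sqrt{\PGM(\beta)}\le e^{-x/2}+\big\langle L_\beta\mathbf 1[L_\beta\le e^x]\big\rangle^{1/2}=e^{-x/2}+\Pr[\Lambda\le x\mid B]^{1/2}.
\]
By Lemma~\ref{lem:concentration} and Jensen's inequality, the right-hand side has expectation $e^{-\Omega(m)}$. Markov's inequality proves~(b).

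\emph{Comparison with $\beta_d$.} Lowering $\beta$ adds independent noise to each observation on the tree, which cannot increase the mutual information $\E\,\KL(M_t)$. By~\eqref{eq:chain}, there is thus no reconstruction at any $\beta<\beta_d$. At such a $\beta$ some decoder succeeds, by Main Theorem~\ref{thm:local}(d), so part~(b) forces $\beta\le\beta_c$.
\end{proof}

\section{Discussion}

\subsection{Relation to other work}\label{sec:related}

Table~\ref{tab:compare} lists the steps of~\cite{source} that we replace. We keep its definitions, its use of annihilators to reduce tree projection to a kernel, and its passage from symbols to blocks. The splitting of $\langle\sqrt{L_\beta}\rangle$ above $\beta_c$ is also adapted from that paper.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.16\textwidth}p{0.47\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & Augustino et al.~\cite{source} & This paper\\
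\midrule
Tree threshold & Spectral recursion, Nishimori property, and an induction on translation orbits (Sections 4.2--4.4) & One inner product, followed by~\eqref{eq:root} and~\eqref{eq:step}\\
\addlinespace
Decay of the error & A separate check-node estimate and recursion (Lemmas B.1 and B.2) & The same inequality~\eqref{eq:step}\\
\addlinespace
Tree projection & Generating functions for small supports, entropy bounds for large supports, and a normalization of kernel vectors, in each ensemble (Lemma 5.4 and Theorem 5.5) & The single estimate~\eqref{eq:class}\\
\addlinespace
Condensation & Truncation and smoothing, and two concentration arguments (Lemmas E.1, E.2, and E.4) & One differential inequality and one martingale\\
\bottomrule
\end{tabular}
\caption{Comparison of the proofs.}\label{tab:compare}
\end{table}

The main theorem of Jordan, Nguyen, and Zhou~\cite{jnz} concerns the tree threshold and its attainment for prime fields, two-valued costs, and $k\ge3$. It allows more general matrix coefficients than ours. Their proof matches each round of BPQM with a step of the reconstruction recursion. That a symbol can be decoded when the dual symbol is hidden is part of Renes' duality~\cite{renes18}, and a binary formula of this kind appears in the appendix of~\cite{source} on block amplitude functions. The optimality of BPQM on trees is due to~\cite{renes17,pr,mprp}. Proposition~\ref{prop:tree} derives both facts together from~\eqref{eq:normal}. Doubly exponential decay was proved for prime $q$ in~\cite{mprp}, and subadditivity of mutual information is a classical tool in reconstruction~\cite{ekps}.

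Wang, Kulkarni, and Poor~\cite{wkp} studied tree projection under the name perfect projection, and proved it for the binary configuration model at fixed depth. Miller and Cohen~\cite{mc} studied the rank of regular binary matrices. The observation that one of the $k$ labels at a symbol is determined by the others is used in~\cite{source} for large supports. We apply it to exact cardinalities, which makes a separate treatment of small supports unnecessary. Linear distance goes back to Gallager~\cite{gallager}, and Lemma~\ref{lem:distance} is the usual expansion argument~\cite{ss}.

The comparison of Dirichlet forms in Lemma~\ref{lem:growth} is standard in the theory of logarithmic Sobolev inequalities~\cite{dsc}. Tillich and Z\'emor~\cite{tz} used a differential inequality to show that large distance sharpens classical decoding thresholds. Alrabiah and Guruswami~\cite{ag} bound the block error of the PGM by the sum of its bit errors divided by the distance.

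\subsection{Scope and an open problem}

The degrees and the alphabet are fixed throughout, and we make no claim at $\beta=\beta_c$. The proofs of Lemmas~\ref{lem:distance}, \ref{lem:growth}, and~\ref{lem:concentration} apply to Gallager's ensemble as well. Main Theorem~\ref{thm:pgm} would therefore extend to that ensemble if $n^{-1}\E_BF_B(\beta)$ had the same limit there. This extension is posed as an open problem in~\cite{source}, and we do not settle it.

\section*{AI methodology statement}

This paper was written by an AI model. Its proofs use no computer calculation, and they have not been refereed or formally verified.

\end{document}
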